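\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,setspace}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bu}{\boldsymbol{u}}

\begin{document}
\title{A Short Proof of Selection Consistency for Conditional Kolmogorov--Smirnov Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\onehalfspacing

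\begin{abstract}
We give a short proof of the main theorem of Mei, Ouyang, and Yang (2025): thresholding a kernel Kolmogorov--Smirnov measure of conditional dependence selects exactly the relevant covariates with probability tending to one. The proof rests on one inequality for weighted empirical distribution functions, which we derive in a few lines. It replaces two applications of Bernstein's inequality and one of Hoeffding's, and the original order-statistics argument is no longer needed. The threshold, signal strength, number of covariates, and kernel order are unchanged. The original proof also uses standard kernel bounds that are not among its listed hypotheses. We state these bounds, use them in a weaker form, and show by example that the theorem is false if they are simply omitted.

\vspace{4mm}
\noindent{\small{\em JEL classification\/}: C14, C52}
\end{abstract}

\newpage

\section{Introduction}

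A conditional density can be estimated nonparametrically only if the conditioning set is small. With many candidate covariates, it is common to follow \citet{FanLv} by scoring the candidates one at a time and discarding those with low scores. \citet{MOY}, henceforth MOY, score a candidate $X_j$ by a Kolmogorov--Smirnov (KS) measure of its dependence on a response $Y$ given pre-selected covariates $\bW$. Their Theorem 2.1 states that thresholding this score recovers the relevant set exactly, with probability tending to one. Their results on post-selection density estimation and on inference for average treatment effects build on this theorem.

We give a simpler proof of it. The score has three sources of random error: the numerator of a kernel estimator, its denominator, and an average over the sample. MOY treat each separately. We observe that all three are controlled by the uniform deviation of a weighted empirical distribution function. The numerator is such a function, the denominator is its value at $+\infty$, and the average is an integral of one with unit weights. A single inequality, Lemma \ref{LE:main}, therefore suffices. MOY also devote a lemma to the error from maximizing over sample points instead of the whole line. That step can be deleted, because the two maxima are equal.

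One point about the hypotheses needs care. The proof in MOY treats the kernel and the density of $(Y,\bW)$ as bounded, and it applies the bias expansions of \citet{LiRacine} at every point where the estimator is evaluated. These facts do not all follow from the assumption printed with the theorem. We record what we need of them as Assumption \ref{A:kernel}, which asks for no more than the original proof uses. Some such condition is unavoidable: Proposition \ref{Prop:counter} gives a model that satisfies the printed assumption and in which exact recovery has probability tending to zero.

Our tools are classical. Combining a uniform bound for empirical distribution functions with a union bound over covariates is the usual way to analyze the Kolmogorov filters of \citet{MaiZou2013,MaiZou2015}; \citet{Jha} give a recent exact-recovery result of this kind. Those statistics involve no kernel smoothing. Lemma \ref{LE:main} is a special case of a familiar type of inequality. Its proof uses the second sample and the counting argument of \citet{VC}, in the moment generating function form found in \citet{DevroyeLugosi}. \citet{Portier} obtains Bernstein-type inequalities for much more general classes, also by an elementary symmetrization. We claim no novelty for these techniques. Our contribution is to reduce the theorem to this one lemma.

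There is also a literature on kernel estimators of conditional distribution functions that establishes uniformity in the conditioning point; see \citet{EinmahlMason} and \citet{Xie}. As in those papers, we center the estimator at a smoothed population quantity. Their results rely on entropy bounds and corresponding regularity of the kernel. We need neither, since the score involves only $2n$ conditioning points. Apart from the proof in MOY, we know of no earlier proof of the theorem itself.

Section \ref{SEC:screening} defines the statistic, states the results, and compares the two proofs. Section \ref{SEC:conclusion} concludes. Appendix \ref{APP:additional} derives the kernel expansions and presents the counterexample. The complete proof of the theorem consists of Appendices \ref{APP:main} and \ref{APP:lemma}, which can be read without Appendix \ref{APP:additional}.

\par\bigskip
\noindent\textbf{Notation.} Vectors are set in bold, and $\one(\cdot)$ is an indicator. The superscripts $\mathsf{c}$ and $\mathsf{d}$ mark continuous and discrete components. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the $L^1$ and supremum norms of a function. For nonnegative sequences, $a_n\lesssim b_n$ means $a_n=O(b_n)$, and $a_n\propto b_n$ means that both $a_n\lesssim b_n$ and $b_n\lesssim a_n$. Every supremum over $x$ is taken over a right-continuous function, so it can be restricted to the rationals and is measurable.

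\section{Conditional Kolmogorov--Smirnov Screening}\label{SEC:screening}

We first recall the procedure of MOY (Section \ref{SEC:measure}) and then state the theorem and the bound behind it (Section \ref{SEC:bound}).

\subsection{The Measure and Its Estimator}\label{SEC:measure}

The candidates are $\bX=(X_1,\dots,X_p)'$. The response $Y$ is continuous, and $\bW$ has $q^{\mathsf c}$ continuous and $q^{\mathsf d}$ discrete components. Fix a nonrandom reference value $y^*$. Write $\bV=(Y,\bW)$ and $\bV^*=(y^*,\bW)$, and likewise $\bv=(y,\bw)$ and $\bv^*=(y^*,\bw)$. Thus $\bV$ has $d=q^{\mathsf c}+1$ continuous coordinates. Let $f$ be its density, and let $F_j(x|\bv)$ be the distribution function of $X_j$ given $\bV=\bv$. The dependence measure is
\begin{equation}
\rho_j=\E[\Lambda_j(\bV)],\qquad \Lambda_j(\bv)=\sup_x\left|F_j(x|\bv)-F_j(x|\bv^*)\right|.\label{eq:rho}
\end{equation}
If $X_j\perp Y\,|\,\bW$, then $F_j$ does not depend on $y$, and $\rho_j=0$.

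For a kernel $K$, put $K_h(\cdot)=h^{-1}K(\cdot/h)$ and
\[
L(\tilde{\bv},\bv)=K_h(\tilde y-y)\prod_{l=1}^{q^{\mathsf c}}K_h(\tilde w_l^{\mathsf c}-w_l^{\mathsf c})\prod_{l=1}^{q^{\mathsf d}}K_\lambda^{\mathsf d}(\tilde w_l^{\mathsf d},w_l^{\mathsf d}).
\]
The Aitchison--Aitken kernel $K_\lambda^{\mathsf d}$ gives weight $1-\lambda$ to the atom $w_l^{\mathsf d}$ and divides weight $\lambda$ equally among the other atoms. From a sample $(\bX_k,\bV_k)$, $k=1,\dots,n$, form
\[
\hat G_j(x|\bv)=\frac1n\sum_{k=1}^nL(\bV_k,\bv)\one(X_{jk}\le x),\qquad
\hat f(\bv)=\hat G_j(\infty|\bv),\qquad
\hat F_j(x|\bv)=\frac{\hat G_j(x|\bv)}{\hat f(\bv)}.
\]
The score of $X_j$ is
\begin{equation}
\hat\rho_j=\frac1n\sum_{i=1}^n\hat\Lambda_j(\bV_i),\qquad
\hat\Lambda_j(\bv)=\max_{k\le n}\left|\hat F_j(X_{jk}|\bv)-\hat F_j(X_{jk}|\bv^*)\right|.\label{eq:rhohat}
\end{equation}
A sample on which a denominator in (\ref{eq:rhohat}) vanishes counts as a failure in all our probability bounds.

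We also use the smoothed population quantities, defined for fixed $\bv$ by
\[
\bar G_j(x|\bv)=\E[\hat G_j(x|\bv)],\qquad \bar f(\bv)=\E[\hat f(\bv)],\qquad \bar F_j(x|\bv)=\bar G_j(x|\bv)/\bar f(\bv).
\]
Replacing $F_j$ by $\bar F_j$ in (\ref{eq:rho}) defines $\bar\Lambda_j$ and $\bar\rho_j$.

\subsection{Selection Consistency and an Error Bound}\label{SEC:bound}

Let $r$ be the order of the kernel and let $\delta_n=n^{-r/(2r+d)}$. The following is Assumption 1 of MOY in our notation.

\begin{assumption}\label{A:MOY}
\begin{enumerate}
\item[(1)] $X_j\perp Y\,|\,\bW$ exactly when $j>s^*$, and $\min_{j\le s^*}\rho_j\gtrsim\delta_n(\log n)^{1+c}$ for some $c>0$.
\item[(2)] $p\propto n^{B_p}$, where $B_p\ge0$.
\item[(3)] The observations $(\bX_k,\bV_k)$ are i.i.d.
\item[(4)] $B_1\le f(\bV)<\infty$ for a constant $B_1>0$.
\item[(5)] The discrete covariates have a bounded number of atoms, whose probabilities share a positive lower bound.
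\item[(6)] $K$ is square integrable and integrates to one. For an integer $r\ge2$, its moments of orders $1,\dots,r-1$ vanish and its $r$-th moment is finite.
\item[(7)] The conditional distribution function and density of each $X_j$ given $\bV$ have $r$ continuous derivatives in $(y,\bw^{\mathsf c})$, bounded uniformly in $j$ and in all arguments.
\end{enumerate}
\end{assumption}

The next assumption collects the kernel bounds that MOY use in the course of their proof. Let
\[
\beta_j(\bv)=\sup_x\left|\bar G_j(x|\bv)-F_j(x|\bv)\bar f(\bv)\right|.
\]

\begin{assumption}\label{A:kernel}
\begin{enumerate}
\item[(1)] $K$ and $f$ are bounded.
\item[(2)] For some $b\in(0,1]$ and all large $n$, $\bar f(\bV)\ge b$ and $\bar f(\bV^*)\ge b$ almost surely.
\item[(3)] $\max_{j\le p}\E[\beta_j(\bV)+\beta_j(\bV^*)]\lesssim h^r+\lambda$.
\end{enumerate}
\end{assumption}

Each item appears in the proof of Lemma D.2 of MOY, which their Lemma D.3 applies at both $\bv$ and $\bv^*$. Part 1 of that proof uses item (1) to bound the summands and their variances by a fixed multiple of $h^{-d}$. It also uses $\beta_j(\bv)\lesssim h^r+\lambda$ uniformly in $\bv$, whereas item (3) asks for this only on average. Part 2 uses $|\bar f-f|<B_1/4$ and $f\ge B_1$, which give item (2).

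Items (2) and (3) are deterministic statements about smoothing bias. Proposition \ref{Prop:bias} derives the underlying expansions for every $r$, including the boundary term that the original proof leaves out. It also verifies Assumption \ref{A:kernel} for the usual second-order kernels on a rectangular support, where the uniform version of item (3) generally fails.

Let $\mathcal M^*=\{1,\dots,s^*\}$. For any fixed $C>0$, the selected set is
\[
\hat{\mathcal M}=\left\{j:\hat\rho_j\ge C\delta_n\log n\right\}.
\]

\begin{theorem}[MOY, Theorem 2.1]\label{TH:main}
Under Assumptions \ref{A:MOY} and \ref{A:kernel}, with $h\propto n^{-1/(2r+d)}$ and $\lambda\propto\delta_n$,
\[
\Pr\left(\hat{\mathcal M}=\mathcal M^*\right)\to1.
\]
More precisely, $\Pr(\hat{\mathcal M}\ne\mathcal M^*)\lesssim n^{-M}$ for every fixed $M>0$.
\end{theorem}

The theorem follows quickly from a bound on the random error that requires no smoothness. Set
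\[
\kappa=\max\left\{1,\|f\|_\infty\|K\|_1^d\right\},\qquad H=\max\left\{1,\kappa\|K\|_\infty^dh^{-d}\right\}.
\]

\begin{proposition}\label{Prop:bound}
Let Assumptions \ref{A:MOY}(3), \ref{A:MOY}(6), and \ref{A:kernel}(1) hold, and let $n$ be such that the inequalities in Assumption \ref{A:kernel}(2) hold. If $2H/n\le s\le b/4$, then
\[
\Pr\left(\max_{j\le p}|\hat\rho_j-\bar\rho_j|>\frac{18\kappa s}{b^2}\right)\le18n^2p\exp\left(-\frac{ns^2}{16H}\right).
\]
\end{proposition}

\begin{remark}
\emph{The proof in MOY passes through three lemmas. Lemma D.2 applies Bernstein's inequality to the numerator and then to the denominator. Lemma D.3 bounds $\hat\Lambda_j$ from below and from above by different arguments. The lower bound uses the order statistics on either side of a population maximizer. Lemma D.4 adds Hoeffding's inequality. Here Lemma \ref{LE:main} does the work of all three applications, and the identity (\ref{eq:step}) replaces the order-statistics argument. The identity also holds for weights of either sign. By contrast, the proof of Lemma D.3 is written for a uniform kernel and uses monotonicity of $\hat F_j$, which can fail when $r>2$. Finally, our proof accounts for the dependence between the estimator and the sample points at which it is evaluated.}
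\end{remark}

\begin{remark}
\emph{Proposition \ref{Prop:bound} does not restrict $p$. With the bandwidths of Theorem \ref{TH:main}, take $s$ to be a large multiple of $\delta_n\sqrt{\log(np)}$ and use (\ref{eq:bias}) below. This gives $\max_{j}|\hat\rho_j-\rho_j|=O_P(\delta_n\sqrt{\log(np)})$ whenever this rate tends to zero.}
\end{remark}

\section{Conclusion}\label{SEC:conclusion}

Selection consistency of the conditional KS screen follows from one symmetrization inequality and the usual bound on smoothing bias. The argument treats continuous and discrete candidates together, allows kernels of any order, and gives an explicit bound on the random error. It also isolates the role of the bias condition, which higher-order kernels can violate at the boundary of the support.

\newpage
\appendix
\begin{center}
{\LARGE\textbf{Supplementary Appendix}}
\end{center}

\section{Additional Results on the Kernel Conditions}\label{APP:additional}

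\subsection{The Bias Expansions}

The following computation is standard. We include it to show where Assumption \ref{A:kernel} comes from. Let $\mathcal V$ be the support of $\bV$. For $\bu\in\mathbb R^d$, let $\mathcal K(\bu)=\prod_lK(u_l)$, and let $\bv+h\bu$ denote a shift of the continuous coordinates of $\bv$. Define
\[
\pi(\bv)=\int\mathcal K(\bu)\one(\bv+h\bu\in\mathcal V)\,d\bu,\qquad
\eta(\bv)=\int|\bu|\,|\mathcal K(\bu)|\one(\bv+h\bu\notin\mathcal V)\,d\bu.
\]
The textbook expansions for interior points correspond to $\pi=1$ and $\eta=0$.

\begin{proposition}\label{Prop:bias}
Let $K$ satisfy Assumption \ref{A:MOY}(6), and let $h,\lambda\to0$. Suppose that, for each value of the discrete coordinates, $f$ and the $F_j(x|\cdot)$ extend from $\mathcal V$ to functions on $\mathbb R^d$ with continuous, uniformly bounded derivatives of orders $0,\dots,r$.
\begin{enumerate}
\item[(1)] Uniformly in $j$ and $\bv\in\mathcal V$,
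\[
\bar f(\bv)=f(\bv)\pi(\bv)+O(h+\lambda),\qquad \beta_j(\bv)\lesssim h^r+\lambda+h\eta(\bv).
\]
\item[(2)] Suppose also that $r=2$, that $K$ is a bounded symmetric density, that $\mathcal V$ is a bounded rectangle times a finite set, and that $y^*$ is interior to the range of $Y$. Then Assumption \ref{A:kernel} holds.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{Prop:bias}.} We use the same letters for the extensions. The discrete kernel gives total weight at most $q^{\mathsf d}\lambda$ to cells other than that of $\bv$. Hence, for bounded $\phi$,
\[
\E[L(\bV,\bv)\phi(\bV)]=\int\mathcal K(\bu)\,(\phi f)(\bv+h\bu)\,\one(\bv+h\bu\in\mathcal V)\,d\bu+O(\lambda).
\]
Since $f$ is Lipschitz, $\phi=1$ gives the first claim in (1). For the second, take $\phi=F_j(x|\cdot)-F_j(x|\bv)$, so that $\phi f$ vanishes at $\bv$. Without the indicator, the integral is $O(h^r)$ by Taylor's theorem and the vanishing moments of $K$. Removing the indicator changes it by $O(h\eta(\bv))$, because $|(\phi f)(\bv+h\bu)|\lesssim h|\bu|$.

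In case (2), $\pi(\bv)$ is a product of $d$ integrals of $K$, each over an interval that contains $0$ and has length of order $1/h$. Thus $\pi\ge2^{-d}-o(1)$ on $\mathcal V$. With $f\ge B_1$ from Assumption \ref{A:MOY}(4), which we maintain here, this gives Assumption \ref{A:kernel}(2). Next, $\Pr(\bV+h\bu\notin\mathcal V)\lesssim h|\bu|$ because $f$ is bounded. The same holds for $\bV^*$, since $\bW$ has a bounded density and $y^*$ is interior. Fubini's theorem yields $\E[\eta(\bV)+\eta(\bV^*)]\lesssim h$, and Assumption \ref{A:kernel}(3) follows from part (1). \hfill$\square$

\subsection{A Counterexample without the Bias Condition}

Local constant smoothers are known to have larger bias near the boundary; see \citet{FanGijbels}. Here that bias can push an irrelevant covariate over the threshold.

\begin{proposition}\label{Prop:counter}
There is a model satisfying Assumptions \ref{A:MOY} and \ref{A:kernel}(1)--(2), with the bandwidth of Theorem \ref{TH:main}, in which $\Pr(\hat{\mathcal M}=\mathcal M^*)\to0$ for every $C>0$.
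\end{proposition}

\noindent\textbf{Proof of Proposition \ref{Prop:counter}.} Let $(Y,W)$ have density $(2+yw)/8$ on $[-1,1]^2$, and let $y^*=0$. Take $p=2$ and $X_1,X_2\in\{0,1\}$ with
\[
\Pr(X_1=0|Y,W)=\frac{2+Y}4,\qquad\Pr(X_2=0|Y,W)=\frac{2+W}4.
\]
Use the fourth-order kernel $K(u)=\frac38(3-5u^2)\one(|u|\le1)$, so that $\delta_n\propto h^4$. Assumption \ref{A:MOY} holds with $s^*=1$ and $\rho_1=1/8$. Since $\int_0^tK=(9t-5t^3)/8$ is nonnegative on $[0,1]$ and equals $1/2$ at $t=1$, we have $\pi\ge1/4$ on the square when $h\le1$. Proposition \ref{Prop:bias}(1) then gives Assumption \ref{A:kernel}(2).

Let $h\le1/2$, $|y|\le1/2$, and $w=1-th$ with $t\in[0,1]$. Write $m_k=\int_{-1}^tu^kK(u)\,du$. Direct integration gives
\[
\bar f(y,w)=\frac{(2+yw)m_0+yhm_1}8,\qquad
\bar F_2(0|y,w)=\frac{2+w}4+\frac h4\cdot\frac{(2+yw)m_1+yhm_2}{(2+yw)m_0+yhm_1}.
\]
Therefore
\[
\bar F_2(0|y,w)-\bar F_2(0|0,w)=\frac{h^2y\,(m_0m_2-m_1^2)}{32\,m_0\,\bar f(y,w)}.
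\]
The denominator is positive and bounded. At $t=0$ we have $m_2=0$ and $m_1=-3/32$, so $|m_0m_2-m_1^2|$ is bounded away from zero on some interval $[0,t_0]$ with $t_0>0$. Hence $\bar\Lambda_2\gtrsim h^2$ on $[1/4,1/2]\times[1-t_0h,1]$, a set of probability at least $t_0h/32$. It follows that $\bar\rho_2\gtrsim h^3$, while $\delta_n\log n=o(h^3)$. The bound (\ref{eq:random}) below does not use Assumption \ref{A:kernel}(3), and it shows that $2\in\hat{\mathcal M}$ with probability tending to one. \hfill$\square$

\section{Main Proofs}\label{APP:main}

\noindent\textbf{Proof of Theorem \ref{TH:main}.} The choice of $h$ gives $H/n\propto\delta_n^2$. For large $n$ we may therefore take $s=\delta_n(\log n)^{3/4}$ in Proposition \ref{Prop:bound}. Then $ns^2/H\propto(\log n)^{3/2}$, while $p$ is polynomial in $n$. So, for every fixed $M$,
\begin{equation}
\max_j|\hat\rho_j-\bar\rho_j|\le18\kappa b^{-2}\delta_n(\log n)^{3/4}\quad\text{with probability }1-O(n^{-M}).\label{eq:random}
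\end{equation}
Since $\sup_x|\bar F_j-F_j|=\beta_j/\bar f$, the triangle inequality and Assumption \ref{A:kernel} give
\begin{equation}
\max_j|\bar\rho_j-\rho_j|\le b^{-1}\max_j\E[\beta_j(\bV)+\beta_j(\bV^*)]\lesssim\delta_n.\label{eq:bias}
\end{equation}
On the event in (\ref{eq:random}), every $|\hat\rho_j-\rho_j|$ is thus smaller than $C\delta_n\log n$ once $n$ is large. We have $\rho_j=0$ for $j>s^*$, and eventually $\rho_j\ge2C\delta_n\log n$ for all $j\le s^*$. Hence $\hat{\mathcal M}=\mathcal M^*$ on that event. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition \ref{Prop:bound}.} Put $\epsilon=6np\exp(-ns^2/(16H))$. Each discrete kernel sums to one, so a change of variables gives $\E|L(\bV,\bv)|\le\kappa$ for every $\bv$. Also $|L|\le\|K\|_\infty^dh^{-d}$. Consequently $|L|\le H$ and $\E[L(\bV,\bv)^2]\le H$. Moreover, $|\bar F_j|\le\kappa/b$ wherever $\bar f\ge b$.

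\medskip
\noindent\textbf{Part 1: the summands.} Let $D(\bv)=\max_j\sup_x|\hat G_j(x|\bv)-\bar G_j(x|\bv)|$. Lemma \ref{LE:main}, with $a_k=L(\bV_k,\bv)$ and $\bU_k=\bX_k$, gives $\Pr(D(\bv)>s)\le\epsilon$ for each fixed $\bv$. Replacing observation $i$ by an independent copy makes the function $D(\cdot)$ independent of $\bV_i$, preserves its law, and changes it everywhere by at most $2H/n\le s$. Therefore, outside an event of probability at most $2n\epsilon$,
\[
D(\bv)\le2s\quad\text{for all }\bv\in\{\bV_1,\bV_1^*,\dots,\bV_n,\bV_n^*\}.
\]
Letting $x\to\infty$ shows that $|\hat f-\bar f|\le2s\le b/2$ at these points. There we have $\hat f\ge b/2$ and, for all $j$ and $x$,
\begin{equation}
|\hat F_j-\bar F_j|=\frac{|(\hat G_j-\bar G_j)-\bar F_j(\hat f-\bar f)|}{\hat f}\le\frac{2s(1+\kappa/b)}{b/2}\le\frac{8\kappa s}{b^2}.\label{eq:ratio}
\end{equation}
The function $\hat F_j(\cdot|\bV_i)-\hat F_j(\cdot|\bV_i^*)$ is a right-continuous step function that starts at zero and jumps only at $X_{j1},\dots,X_{jn}$. Each of its nonzero values is thus taken at a sample point, so
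\begin{equation}
\hat\Lambda_j(\bV_i)=\sup_x\left|\hat F_j(x|\bV_i)-\hat F_j(x|\bV_i^*)\right|.\label{eq:step}
\end{equation}
By (\ref{eq:ratio}) and (\ref{eq:step}), $|\hat\Lambda_j(\bV_i)-\bar\Lambda_j(\bV_i)|\le16\kappa s/b^2$ for all $i$ and $j$.

\medskip
\noindent\textbf{Part 2: the average.} The variables $\bar\Lambda_j(\bV_k)$ lie in $[0,2\kappa/b]$. A distribution function $F$ on this interval has mean $\int_0^{2\kappa/b}(1-F)$. Apply Lemma \ref{LE:main} with $a_k=1$ and $U_{jk}=\bar\Lambda_j(\bV_k)$. Outside an event of probability at most $\epsilon$, we obtain
\[
\max_j\left|\frac1n\sum_{i=1}^n\bar\Lambda_j(\bV_i)-\bar\rho_j\right|\le\frac{2\kappa s}b\le\frac{2\kappa s}{b^2}.
\]
Adding the two errors proves the claim, because $(2n+1)\epsilon\le18n^2p\exp(-ns^2/(16H))$. \hfill$\square$

\section{Technical Lemma}\label{APP:lemma}

The following lemma is used in both parts of the proof of Proposition \ref{Prop:bound}. The weight $a_k$ may have either sign and may depend on $\bU_k$.

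\begin{lemma}\label{LE:main}
Let $(a_k,\bU_k)$, $k=1,\dots,n$, be i.i.d.\ in $\mathbb R\times\mathbb R^p$, with $|a_k|\le H$ and $\E[a_k^2]\le H$ for some $H>0$. Define
\[
D=\max_{j\le p}\sup_x\left|\frac1n\sum_{k=1}^na_k\one(U_{jk}\le x)-\E[a_1\one(U_{j1}\le x)]\right|.
\]
Then $\Pr(D>s)\le6np\exp(-ns^2/(16H))$ for $0<s\le1$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LE:main}.} Let $t=s/(8H)$. Take an independent copy $(\tilde a_k,\tilde{\bU}_k)$ of the sample and independent uniform signs $\sigma_k$. Put
\[
\xi_k(j,x)=a_k\one(U_{jk}\le x)-\tilde a_k\one(\tilde U_{jk}\le x),\qquad A_k=|a_k|+|\tilde a_k|.
\]
By Jensen's inequality, and because swapping an observation with its copy preserves the joint law,
\[
\E e^{tnD}\le\E\sup_{j,x}\exp\left|t\sum_k\xi_k(j,x)\right|=\E\sup_{j,x}\exp\left|t\sum_k\sigma_k\xi_k(j,x)\right|.
\]
Given both samples, the vector $(\xi_k(j,x))_{k\le n}$ takes at most $(2n+1)p\le3np$ values as $(j,x)$ varies, and $|\xi_k|\le A_k$. Bound the supremum by the sum over these values, use $e^{|u|}\le e^u+e^{-u}$, and average over the signs. This gives
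\[
\E e^{tnD}\le6np\left[\E\cosh(tA_1)\right]^n\le6np\left(1+4t^2H\right)^n,
\]
since $tA_1\le1$, $\cosh u\le1+u^2$ on $[0,1]$, and $\E[A_1^2]\le4H$. By Markov's inequality,
\[
\Pr(D>s)\le6np\exp\left(4nt^2H-nts\right)=6np\exp\left(-\frac{ns^2}{16H}\right).
\]
\hfill$\square$

\end{document}
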